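# Moment-based Likelihood Ratio Bounds for Student Mixtures, and When BIC Fails

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $n$ points from a mixture of $k_0$ Student $t$ distributions on $\mathbb R^d$ are fit with $k>k_0$ components whose locations are unrestricted; how much log likelihood do the surplus components gain? The gain is shown to be $(k-k_0)(J/p)\ln n+O(\ln\ln n)$ almost surely. Here $p$ is the order at which the moments of the source become infinite, and $J$ is $d$ for diagonal scatter matrices and $\lfloor (d+1)^2/4\rfloor$ for general ones. Furthermore, with no prior bound on the number of components, a penalty of $a\ln n$ per component is consistent if and only if $a>J/p$. This decides when the Bayesian information criterion (BIC) is consistent for these models: two moments always suffice, whereas Cauchy location mixtures defeat it in every dimension. The main tool is a finite sample likelihood ratio bound which assumes only a moment of the source density.

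## 1 Introduction

Suppose a sample $X_1,\dots,X_n$ is drawn from a mixture of $k_0$ heavy-tailed distributions; can the likelihood tell how many components there are? Writing $\mathcal M_k$ for the mixtures of $k$ Student densities, the question concerns the quantities

$$\sup_{f\in\mathcal M_k}\sum_{i=1}^n\ln f(X_i)-\sup_{f\in\mathcal M_{k_0}}\sum_{i=1}^n\ln f(X_i)\qquad\text{(likelihood ratio),}\tag{1.1}$$

$$\hat k_n:=\operatorname*{arg\,max}_{k\ge1}\Big\{\sup_{f\in\mathcal M_k}\sum_{i=1}^n\ln f(X_i)-ak\ln n\Big\}\qquad\text{(order estimate).}\tag{1.2}$$

Student mixtures are a standard model for clustering data with outliers [2]. Their order is commonly chosen by BIC [3], which sets $a$ to half the number of parameters per component.

Both quantities have been studied extensively for compact parameter sets and for light tails. In the compact case, under regularity conditions, (1.1) is bounded in probability and BIC is consistent [7]. In Hartigan's Gaussian example with one unbounded mean, the likelihood ratio diverges, but only at rate $\ln\ln n$ [4, 5, 6]. Gassiat and van Handel [8] argue that order estimation should use prior bounds on neither the order nor the parameters, and note that the noncompact case is poorly understood.

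The goal here is to determine (1.1) and (1.2) for Student mixtures with no bound on the locations, no upper bound on the scatter matrices, and no bound on the order.

### 1.1 Contribution

The answers are governed by the number $p$ of moments and a geometric exponent $J$.

- Each surplus component gains $(J/p)\ln n+O(\ln\ln n)$ (cf. Corollary 3.1). The upper bound comes from a finite sample inequality which holds for all $k$ at once, and for any source density with $p$ moments (cf. Theorem 3.2).
- The estimate (1.2) is strongly consistent when $a>J/p$. It is inconsistent when $a=J/p$, and it selects polynomially many components when $a<J/p$ (cf. Theorem 5.2).
- BIC therefore has a sharp moment threshold (cf. Corollary 5.1). For location mixtures, it is consistent exactly when $p>2d/(d+1)$.

The lower bound has a short explanation. The most remote sample points have norm about $R=n^{1/p}$, and the source density there is about $R^{-p-d}$. Any $j$ of them lie on a flat of dimension $j-1$. A component of weight $1/n$, stretched along this flat, has density about $n^{-1}R^{-(j-1)}$ at each of them. The likelihood is thus multiplied by about
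$$\big(n^{-1}R^{-(j-1)}R^{p+d}\big)^j=R^{j(d+1-j)},$$
and $J$ is the largest such exponent that the scatter matrices allow.

The work lies in showing that nothing does better. A cover of the parameters at resolution $1/n$ costs $\ln n$ per parameter, which already exceeds the BIC penalty. Instead, the parameters are divided into about $R^J$ coarse cells, and the search within the cells is shown to cost only $O(\ln\ln n)$ per component.

The anchoring and truncation steps adapt the approach of Telgarsky and Dasgupta [1] to $k$-means under moment assumptions. They keep only the solutions beating a reference score, which forces part of each solution to lie near the bulk of the data. They use moments to choose a bounded region, and they control all remaining contributions with one dominating function, an *outer bracket*. Here the reference score is the likelihood of the source, and it pins down $k_0$ components. Moments determine $R$. A single dominating function also appears, in a different role: together with a clamp, it removes the need for a fine cover.

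Section 2 gives notation, and Section 3 treats the likelihood ratio. Section 4 isolates the underlying inequality, which is not specific to mixtures. Section 5 treats order selection. Proofs are outlined in the text and given in full in the appendices.

### 1.2 Related Work

The closest results are those of Gassiat and van Handel [8] and of Nguyen and Nguyen [9]. The former treat location mixtures with no bound on the order, as Csiszár and Shields [10] did for Markov chains. For bounded locations they show that the minimal penalty has order $\ln\ln n$. For unbounded locations they restrict the fit to a growing ball, whose radius is $o(\sqrt{\ln n})$ in the case of BIC with Gaussian components. The latter cover univariate Student mixtures, with a compact parameter set, a bounded order, and a penalty growing strictly faster than $\ln n$. Earlier, Leroux [11] showed that penalized likelihood does not underestimate the order, and Keribin [7] proved consistency under compactness and smoothness conditions.

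Hennig [12] showed, in a study of breakdown points, that a sufficiently remote added outlier captures a component of a Student mixture. The lower bound here applies this effect to the extremes of an uncontaminated sample. Battey, McCullagh, and Xiang [13] study heavy tails in a two-component problem where only the weight is unknown.

Several of the tools are borrowed. The compactification in [1] descends from Pollard [14]. The packing bound combines Dudley's random separation argument [15] with Warren's count of sign patterns [16], and its random functionals are relatives of stable projections [17]. Replacing chaining by a random perturbation and a change of measure is a PAC-Bayesian technique [18]. Raising a likelihood to a power below one in order to extract a distance is also standard [19].

## 2 Notation

The points $X,X_1,X_2,\dots$ are i.i.d. with density $\rho$ on $\mathbb R^d$, and $\rho(B)$ denotes the mass of a set $B$. The Euclidean norm is $\|\cdot\|$, and the $L^1$ norm of a function is $\|\cdot\|_1$.

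**Definition 2.1.** For $p>0$, the density $\rho$ has *order-$p$ tail bound $M$* if $\Pr(\|X\|>r)\le Mr^{-p}$ for all $r>0$.

By Markov's inequality, $\mathbb E\|X\|^p\le M$ suffices.

**Definition 2.2.** The Student density with parameter $\theta=(\mu,\Sigma,\nu)$ is
$$\varphi_\theta(x):=c_{\nu,d}\,|\Sigma|^{-1/2}\Big(1+\frac{(x-\mu)^\top\Sigma^{-1}(x-\mu)}{\nu}\Big)^{-(\nu+d)/2}.$$
The parameter set is $\Theta:=\mathbb R^d\times\mathcal S\times[\nu_-,\nu_+]$, where $0<\nu_-\le\nu_+<\infty$. The *scatter class* $\mathcal S$ is one of the following:

- $\{I\}$ (location);
- $\{\sigma I:\sigma\ge1\}$ (spherical);
- the diagonal matrices $\Sigma\succeq I$ (diagonal);
- all symmetric matrices $\Sigma\succeq I$ (full).

Set $j:=1$ for the first three classes and $j:=\lfloor(d+1)/2\rfloor$ for the last, and define $J:=j(d+1-j)$.

Without a lower bound on $\Sigma$, the likelihood is unbounded. Any fixed bound $\Sigma\succeq\sigma_0I$ reduces to the above by rescaling. The degrees of freedom are known if $\nu_-=\nu_+$, and otherwise they are fit separately for each component.

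**Definition 2.3.** Let $\mathcal M_k$ consist of the mixtures $\sum_{i=1}^k\alpha_i\varphi_{\theta_i}$ with $\theta_i\in\Theta$, $\alpha_i\ge0$, and $\sum_i\alpha_i=1$. Define
$$L_n(f):=\sum_{i=1}^n\ln\frac{f(X_i)}{\rho(X_i)},\qquad\Lambda_n(k):=\sup_{f\in\mathcal M_k}L_n(f).$$
The source has *order* $k_0$ if $k_0$ is the least $k$ with $\rho\in\mathcal M_k$. Its *tail index* $p$ is then the smallest $\nu$ among its components.

Such a source is within constant factors of $(1+\|x\|)^{-p-d}$. It therefore has an order-$p$ tail bound, and its positive moments are finite exactly below order $p$.

**Definition 2.4.** A *polynomial family* with $q$ parameters, degree $\Delta\ge1$, and rank $N$ is a set of functions $\{\sum_{l=1}^NP_l(w)e_l:w\in\mathbb R^q\}$. Here the $P_l$ are polynomials of degree at most $\Delta$, and the $e_l$ are bounded measurable functions.

The letters $C,c$ denote positive deterministic constants which may change between occurrences. They never depend on the sample size.

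## 3 Controlling the Likelihood Ratio with Moments

The well-specified case is the simplest to state.

**Corollary 3.1.** Let $\rho$ have order $k_0$ and tail index $p$. For each fixed $k\ge k_0$, almost surely,
$$\Lambda_n(k)=(k-k_0)\frac Jp\ln n+O(\ln\ln n).$$
In particular, the statistic (1.1) has the same expansion.

The general bound does not require $\rho$ to be a mixture. It charges a multiple of $\ln n$ only to those components which leave a given compact set.

**Theorem 3.2.** Let $\rho$ be any density with order-$p$ tail bound $M$, and let $\mathcal K\subset\Theta$ be compact. Let $m\ge16$ and $\delta\in[1/m,1/2]$. With probability at least $1-2\delta$, the following holds for every $n\in[m,2m]$, every $k\ge1$, and every $f=\sum_{i=1}^k\alpha_i\varphi_{\theta_i}\in\mathcal M_k$. If $s$ is the number of indices $i$ with $\theta_i\notin\mathcal K$, then
$$L_n(f)+\frac{m\|f-\rho\|_1^2}{1024\ln m}\le\frac{sJ}{p}\ln\frac m\delta+\ln\frac1\delta+Ck\ln\ln m,$$
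where $C$ depends only on $d,p,M,\nu_-,\nu_+$, and $\mathcal K$.

### 3.1 Compactification via Cells and Anchors

The tail bound places the sample in a cube of radius about $(m/\delta)^{1/p}$. Seen from this cube, the unbounded parameter set has finitely many essentially different parts.

**Lemma 3.3.** Let $R,m\ge16$. Then $\Theta$ is a union of at most $R^J(\ln R)^C$ sets, called *cells*, with the following property. For each cell there is a polynomial family on $[-R,R]^d$, with at most $C$ parameters and with degree and rank at most $(\ln(mR))^C$. For every $\theta$ in the cell and every $\alpha\in[0,1]$, this family contains a function $h$ with
$$h\le\alpha\varphi_\theta\le e^{1/m}h\qquad\text{on }[-R,R]^d.$$
A compact set $\mathcal K\subset\Theta$ has the same property, and so may serve as one further cell. The constant depends only on $d,\nu_-,\nu_+$, and $\mathcal K$.

The next lemma supplies the anchors, which turn $k$ into $k-k_0$.

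**Lemma 3.4.** Let $\rho$ have order $k_0$, and let $\mathcal K$ be a compact neighborhood in $\Theta$ of its $k_0$ parameters. For each $k$ there is $\epsilon>0$ such that every $f\in\mathcal M_k$ with $\|f-\rho\|_1\le\epsilon$ has at least $k_0$ components with $\theta_i\in\mathcal K$ and $\alpha_i\ge\epsilon$. In particular, no such $f$ exists when $k<k_0$.

The upper bound in Corollary 3.1 is obtained in three steps.

1. Once a cell is chosen for each component, the mixture is essentially a member of a polynomial family. Section 4 bounds the likelihood ratio over such a family.
2. A union bound over the choices costs about $J\ln R$ for each component outside $\mathcal K$. This gives Theorem 3.2.
3. By that theorem, a mixture beating the reference score $L_n(\rho)=0$ is close to $\rho$. Lemma 3.4 then gives $s\le k-k_0$, and the theorem is applied again.

The lower bound is the calculation from the introduction.

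**Lemma 3.5.** Let $r\ge1$, and let $s\le n/2$ be a nonnegative integer. Suppose the shell $\{r\le\|x\|\le2r\}$ contains at least $sj$ sample points, and $f\in\mathcal M_k$ satisfies $f\le C_0r^{-p-d}$ on this shell. Then
$$\Lambda_n(k+s)\ge L_n(f)+s\big((J+jp)\ln r-j\ln n-C\big),$$
where $C$ depends only on $C_0,d,\nu_-,\nu_+$.

## 4 Interlude: Polynomial Families via a Dominating Function

This section makes no use of mixtures, identifiability, or the geometry of $\mathbb R^d$.

**Proposition 4.1.** Let $\mathcal G$ be a subset of a polynomial family with $q$ parameters, degree $\Delta$, and rank $N\ge q$. Suppose every $g\in\mathcal G$ satisfies $\mathbb Eg(X)=1$ and $0\le g\le\Gamma$, where $\Gamma\ge3$. Let $m\ge1$, $\lambda\in(0,1/2]$, and $\delta\in(0,1)$. With probability at least $1-\delta$, all $n\in[m,2m]$ and $g\in\mathcal G$ satisfy
$$(1-\lambda)^2\sum_{i=1}^n\ln g(X_i)+\frac{\lambda m}{512}\big(\mathbb E|g(X)-1|\big)^2\le\ln\frac1\delta+Cq\ln\Big(\frac{\Delta N\ln\Gamma}{q\lambda}\Big),$$
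where $C$ is a universal constant.

Two features of this bound are needed. First, the coefficients of the log likelihood and of $\ln(1/\delta)$ are nearly equal, so a union bound over cells preserves the constant $J/p$. Second, the rank enters only through $N/q$. Both $N$ and $q$ are proportional to the number of components, so the cost per component does not grow with $k$.

The proof approximates $g$ by a point of a coarse net and adds a small random perturbation. The perturbed function is clamped from below to keep its logarithm finite. Where the perturbation is small, its effect cancels to first order. Where it is large, a single function $U$ dominates $g$. The same $U$ pays for the second-order errors, and it serves the whole family. Since $\mathbb EU(X)\le q/m$, adding it to every likelihood ratio costs only $O(q)$.

## 5 Order Selection

Let $\hat k_n$ be the smallest maximizer in (1.2). It exists for $a>0$, since the densities $\varphi_\theta$ are uniformly bounded. BIC takes $a=D/2$, where
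$$D:=1+d+\dim\mathcal S+\mathbb 1[\nu_-<\nu_+].$$

**Corollary 5.1.** Let $\rho$ have order $k_0$ and tail index $p$. If $p>2J/D$, then almost surely BIC selects $k_0$ for all large $n$. If $p\le2J/D$, then BIC is not consistent, even in probability.

With known degrees of freedom, the thresholds are as follows.

| Scatter class | $J$ | $D$ | BIC is consistent if and only if |
|---|---|---|---|
| location | $d$ | $d+1$ | $p>2d/(d+1)$ |
| spherical | $d$ | $d+2$ | $p>2d/(d+2)$ |
| diagonal | $d$ | $2d+1$ | $p>2d/(2d+1)$ |
| full, $d$ odd | $(d+1)^2/4$ | $(d+1)(d+2)/2$ | $p>(d+1)/(d+2)$ |
| full, $d$ even | $d(d+2)/4$ | $(d+1)(d+2)/2$ | $p>d/(d+1)$ |

For Cauchy mixtures ($p=1$), BIC thus fails when the scatter is known, and succeeds when a full scatter matrix is estimated. The larger model overfits at least as much, but BIC charges it more.

The corollary is the case $a=D/2$ of the following theorem.

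**Theorem 5.2.** Let $\rho$ have order $k_0$ and tail index $p$, and let $a>0$.

1. If $a>J/p$, then almost surely $\hat k_n=k_0$ for all large $n$.
2. If $a=J/p$, then $\liminf_n\Pr(\hat k_n>k_0)>0$.
3. If $a<J/p$, then almost surely
$$\liminf_{n\to\infty}\frac{\ln\hat k_n}{\ln n}\ge\frac{J-ap}{J+jp}>0.$$

For example, on Cauchy location mixtures with $d\ge2$, BIC selects at least $n^{(d-1)/(2d+2)-o(1)}$ components. The exponent in part 3 is proved only as a lower bound. The limit distribution of (1.1), and the case $\nu_+=\infty$, are not addressed here.

## A Packing Bounds

Distances are measured with a loss which is quadratic near zero and linear far away:
$$H(y):=\sqrt{1+y^2}-1,\qquad\Phi(v):=m\,\mathbb EH(v(X)).$$

**Lemma A.1.** The function $H$ is even and convex, and it satisfies the following.

(a) $H(ty)\le\max\{t,t^2\}H(y)$ for $t\ge0$, and $H(y+z)\le2H(y)+2H(z)$.

(b) $y^2/(2+|y|)\le H(y)\le|y|$.

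(c) $H(y+z)+H(y-z)-2H(y)\le4H(z)$.

(d) $(1+y)^{1-\lambda}\le1+(1-\lambda)y-\lambda H(y)/4$ for $y\ge-1$ and $\lambda\in[0,1/2]$.

*Proof.* Part (a) holds because $H$ is convex in $y$, concave in $y^2$, and zero at zero. Part (b) follows from $H(y)=y^2/(1+\sqrt{1+y^2})$.

Since $|H'|\le1$ and $H''\le1$, the left side of (c) is at most $\min\{z^2,2|z|\}$. By (b), this is at most $4H(z)$.

For (d), note that $(\sqrt{1+y}-1)^2\ge y^2/(4+2y)\ge H(y)/4$, which rearranges to $\sqrt{1+y}\le1+y/2-H(y)/8$. Substitute this into the weighted AM–GM inequality
$$(1+y)^{1-\lambda}\le2\lambda\sqrt{1+y}+(1-2\lambda)(1+y).\qquad∎$$

The next bound does not involve the rank. It uses Warren's theorem [16]: if $t\ge q$, then $t$ real polynomials of degree at most $\Delta$ in $q$ variables realize at most $(4e\Delta t/q)^q$ sign vectors in $\{-1,1\}^t$.

**Lemma A.2.** Let $0<\tau\le T$, and let $u_1,\dots,u_S$ belong to a polynomial family with $q$ parameters and degree $\Delta$. Suppose $\Phi(u_i)\le T$ for all $i$, and $\Phi(u_i-u_l)>\tau$ for all $i\ne l$. Then
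$$\ln S\le4q\ln(100\Delta T/\tau).$$

*Proof.* The identity
$$H(y)=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-ty^2})e^{-t}t^{-3/2}\,dt$$
shows that $H$ is negative definite. Hence so is $\Phi$, on the finite-dimensional span of the family. By the theorems of Schoenberg and Bochner, there is a random linear functional $\mathcal L$ on this span with $\mathbb E\exp(\mathrm i\mathcal L(v))=\exp(-\Phi(v)/T)$.

Set $\eta:=\tau/T$ and $b:=32/\eta$. The truncation inequality for characteristic functions and Lemma A.1(a) give
$$\Pr(|\mathcal L(u_i)|>b)\le\frac b2\int_{-2/b}^{2/b}\big(1-e^{-\Phi(tu_i)/T}\big)dt\le\frac b2\int_{-2/b}^{2/b}|t|\,dt=\frac2b.$$
For $i\ne l$,
$$\mathbb E[1-\cos\mathcal L(u_i-u_l)]\ge1-e^{-\eta}\ge\eta/2.$$
Since $1-\cos z\le\min\{|z|,2\}$, it follows that
$$\mathbb E\Big[|\mathcal L(u_i)-\mathcal L(u_l)|\,\mathbb 1\big[|\mathcal L(u_i)|\le b,\ |\mathcal L(u_l)|\le b\big]\Big]\ge\frac\eta2-\frac8b=\frac\eta4.$$
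An independent threshold, uniform on $[-b,b]$, therefore separates $\mathcal L(u_i)$ from $\mathcal L(u_l)$ with probability at least $\kappa:=\eta^2/256$.

Assume $x:=(\ln S)/q\ge1$, since otherwise the claim holds. Draw $t:=\lceil2(\ln S)/\kappa\rceil$ independent functionals and thresholds, and note $q\le t\le3qx/\kappa$. Because $\binom S2e^{-\kappa t}<1$, some realization separates all pairs and has no ties.

Each functional minus its threshold is a polynomial of degree at most $\Delta$ in the parameter. Warren's theorem gives
$$x\le\ln(12e\Delta x/\kappa)\le\ln(12e\Delta/\kappa)+x/2.$$
The claim follows since $12e\cdot256<100^2$. ∎

## B Deferred Material from Section 3

### B.1 Proof of Lemma 3.3

Let $Q_\theta(x):=1+(x-\mu)^\top\Sigma^{-1}(x-\mu)$. In this proof, $F\asymp G$ means $cG\le F\le CG$ on the cube $[-R,R]^d$.

The first task is to list at most $R^J(\ln R)^C$ continuous functions $Q$, each with $c\le Q\le CR^2$, so that every $\theta$ satisfies
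$$Q_\theta\asymp\omega Q\quad\text{for some listed }Q\text{ and some }\omega>0.\tag{B.1}$$
The cell of $Q$ consists of the parameters assigned to it. For $\mathcal K$, the single function $1+\|x\|^2$ suffices.

**Full scatter.** Let $\omega\ge1$ be the minimum of $Q_\theta$ on the cube. Since $\Sigma\succeq I$, the function $\sqrt{Q_\theta}$ is 1-Lipschitz, so $Q_\theta\le9dR^2\omega$ on the cube.

Put $y:=(1,x/R)\in\mathbb R^{d+1}$, and write $Q_\theta(x)=y^\top Ay$ with $A\succeq0$. With $\mathbf e_i$ the coordinate vectors,
$$\operatorname{tr}A\le\sum_{i=1}^d\frac{Q_\theta(R\mathbf e_i)+Q_\theta(-R\mathbf e_i)}2\le9d^2R^2\omega.$$
Thus $A':=A/\omega+I$ satisfies $I\preceq A'\preceq10d^2R^2I$. Moreover $y^\top A'y\asymp Q_\theta/\omega$, because $\|y\|^2\le d+1$.

After a permutation of the coordinates of $y$, Cholesky factorization with diagonal pivoting gives
$$y^\top A'y=\sum_{i=1}^{d+1}\pi_i\ell_i(y)^2,\qquad\ell_i(y)=y_i+\sum_{l>i}a_{il}y_l,$$
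where $|a_{il}|\le1$ and $10d^2R^2\ge\pi_1\ge\dots\ge\pi_{d+1}\ge1$. Round $\sqrt{\pi_i}$ down to a power of two $b_i$.

Now define rounded forms $\tilde\ell_i$ for $i=d+1,\dots,1$. Write $\ell_i=y_i+\sum_{l>i}c_{il}\tilde\ell_l$, and obtain $\tilde\ell_i$ by rounding each $c_{il}$ to the nearest multiple of $b_l/(2(d+1)b_i)$. All these systems are unit triangular, so downward induction gives $|c_{il}|\le C$. By construction,
$$b_i|\ell_i-\tilde\ell_i|\le\frac1{2(d+1)}\sum_lb_l|\tilde\ell_l|.$$
By Cauchy–Schwarz, the vectors $(b_i\ell_i)_i$ and $(b_i\tilde\ell_i)_i$ differ by at most half the norm of the latter. Hence $Q:=\sum_ib_i^2\tilde\ell_i^2$ satisfies (B.1), and $c\le Q\le CR^2$.

There are at most $C(\ln R)^{d+1}$ choices of the permutation and the $b_i$. For each choice, the number of possible rounded coefficients is at most
$$C\prod_{i<l}\frac{b_i}{b_l}=C\prod_{i=1}^d\Big(\frac{b_i}{b_{i+1}}\Big)^{i(d+1-i)}\le C\Big(\frac{b_1}{b_{d+1}}\Big)^J\le CR^J.$$

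**The other classes.** Here $\Sigma$ is diagonal, so $Q_\theta\asymp\sum_i\big(1+(x_i-\mu_i)^2/\Sigma_{ii}\big)$. By the case $d=1$ above, the $i$th summand is comparable to $\omega_iQ_i(x_i)$, where $Q_i$ comes from a list of size $CR(\ln R)^2$ and $c\le Q_i\le CR^2$. With $\omega:=\max_i\omega_i$,
$$Q_\theta\asymp\omega\sum_i\max\{\omega_i/\omega,R^{-2}\}\,Q_i(x_i).$$
Rounding these coefficients to powers of two leaves at most $R^d(\ln R)^C$ functions.

**Polynomial approximation.** Fix a cell and its function $Q$. For $\theta$ in the cell, the quadratic $P:=1+(Q_\theta-1)/\nu$ satisfies $P\asymp Q_\theta$. So there is $\omega>0$ for which $z:=1-P/(\omega Q)$ takes values in $[0,1-c]$. With $\beta:=(\nu+d)/2$ and a suitable number $t\ge0$,
$$\alpha\varphi_\theta=te^Y,\qquad Y:=-\beta\big(\ln Q+\ln(1-z)\big),\qquad|Y|\le C\ln R.$$

Replace $\ln(1-z)$ by its Taylor polynomial of degree $\lceil C\ln m\rceil$. This gives $\tilde Y$ with $|\tilde Y-Y|\le1/(4m)$. On the range of $\tilde Y$, the Taylor polynomial $E$ of the exponential, of degree $\lceil C\ln(mR)\rceil$, is within a factor $e^{\pm1/(4m)}$ of the exponential. Therefore $h:=te^{-1/(2m)}E(\tilde Y)$ satisfies the required inequalities.

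Finally, $h$ is a polynomial of degree at most $C\ln^2(mR)$ in $t$, $\beta$, and the coefficients of $P/\omega$. Its coefficients are bounded functions of $x$ which do not depend on $\alpha$ or on the choice of $\theta$ in the cell. The rank is at most the number of monomials, which is at most $(\ln(mR))^C$. ∎

### B.2 Proof of Lemmas 3.4 and 3.5

*Proof of Lemma 3.4.* Suppose instead that there are counterexamples $f_1,f_2,\dots$ with $\epsilon\to0$. Pass to a subsequence along which all weights converge, and each of the $k$ parameters either converges in $\Theta$ or leaves every compact set.

A component of the second kind tends to zero pointwise. Indeed, along any subsequence there is a further one on which either $|\Sigma|\to\infty$, or $\Sigma$ is bounded and $\|\mu\|\to\infty$.

Thus the mixtures converge pointwise to $\sum_{i\in\mathcal I}\alpha_i\varphi_{\theta_i}$, where $\mathcal I$ indexes the convergent components and $\alpha_i,\theta_i$ are their limits. The mixtures also converge to $\rho$ in $L^1$. So this sum equals $\rho$, and its weights add to one.

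Finite mixtures of multivariate Student densities determine their mixing measure, even when location, scatter, and degrees of freedom all vary [20]. Hence each of the $k_0$ distinct parameters of $\rho$ is the limit of a component with positive limiting weight. Those components eventually lie in $\mathcal K$ and have weight at least $\epsilon$, a contradiction. ∎

*Proof of Lemma 3.5.* Form $s$ disjoint groups of $j$ sample points in the shell. For each group, let $\mu$ be one of its points. Let $\Pi$ be the orthogonal projection onto a subspace of dimension $j-1$ containing the differences of its points. Set $\Sigma:=I+r^2\Pi\in\mathcal S$ and $\nu:=\nu_-$.

Each point $x$ of the group has $(x-\mu)^\top\Sigma^{-1}(x-\mu)\le16$. The resulting density is therefore at least $cr^{-(j-1)}$ there.

Call these densities $\varphi_1,\dots,\varphi_s$, and set $f':=(1-s/n)f+n^{-1}\sum_l\varphi_l\in\mathcal M_{k+s}$. At the $sj$ chosen points, $f'/f\ge cr^{p+d-j+1}/n$. At every other point, $f'/f\ge1-s/n\ge e^{-2s/n}$. Sum the logarithms, and use $j(p+d-j+1)=J+jp$. ∎

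### B.3 Proof of Theorem 3.2 and Corollary 3.1

*Proof of Theorem 3.2.* Set $R:=\max\{16,(4Mm/\delta)^{1/p}\}$, so that
$$\ln R\le p^{-1}\ln(m/\delta)+C\le C\ln m.$$
The complement of $[-R,R]^d$ has mass at most $\delta/(4m)$. So does the part of the cube where $\rho<\delta/(4m(2R)^d)$. Since the source has no atoms, there is a subset $B$ of the cube with
$$\rho(B^c)=\frac\delta{2m},\qquad\rho\ge\frac{\delta}{4m(2R)^d}\ \text{ on }B.$$
With probability at least $1-\delta$, the first $2m$ points all lie in $B$.

Let $S$ be the number of cells in Lemma 3.3, and adjoin $\mathcal K$ as a further cell. Fix a $k$-tuple of cells, $s$ of which are not the adjoined cell. If the components of $f$ lie in these cells, then summing their approximations gives $h$ with $h\le f\le e^{1/m}h$ on $B$. Define
$$g:=\frac h\rho\,\mathbb 1_B+\frac{1-\int_Bh}{\rho(B^c)}\,\mathbb 1_{B^c}.$$
Then $\mathbb Eg(X)=1$. Since $f\le C$, also $0\le g\le m^C$. As $f$ varies, $g$ lies in a polynomial family with $k\le q\le Ck$, degree at most $(\ln m)^C$, and rank between $q$ and $k(\ln m)^C$ (after padding if necessary).

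Apply Proposition 4.1 to this family, with $\lambda:=1/\ln m$ and failure probability $\delta4^{-k}S^{-s}$. For each $k$, these probabilities sum over all tuples to $\delta2^{-k}$. So with probability at least $1-\delta$, simultaneously for all $k$, all tuples, and all $n\in[m,2m]$,
$$(1-\lambda)^2\sum_{i=1}^n\ln g(X_i)+\frac{m(\mathbb E|g(X)-1|)^2}{512\ln m}\le\frac{sJ}p\ln\frac m\delta+\ln\frac1\delta+Ck\ln\ln m.$$
The right side is at most $Ck\ln m$, and $(1-\lambda)^{-2}\le1+6\lambda$. The factor $(1-\lambda)^2$ may therefore be removed at an additional cost of $Ck$.

It remains to return from $g$ to $f$. When the sample lies in $B$,
$$L_n(f)\le\sum_{i=1}^n\ln g(X_i)+2.$$
Furthermore $\int_B|f-h|\le1/m$ and $\int_{B^c}f\le1-\int_Bh$, which give
$$\|f-\rho\|_1\le\mathbb E|g(X)-1|+\frac1m+2\rho(B^c)\le\mathbb E|g(X)-1|+\frac2m.$$
Hence $(\mathbb E|g(X)-1|)^2\ge\|f-\rho\|_1^2/2-4/m^2$, and the theorem follows. ∎

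*Proof of Corollary 3.1.* Take $\mathcal K$ as in Lemma 3.4. Apply Theorem 3.2 with $m=2^i$ and $\delta=i^{-2}$ for each $i\ge4$. By Borel–Cantelli, almost surely, for all large $n$, all $k$, and all $f\in\mathcal M_k$,
$$L_n(f)+\frac{n\|f-\rho\|_1^2}{C\ln n}\le\frac{sJ}p\ln n+Ck\ln\ln n.\tag{B.2}$$

Fix an integer $K$. Since $s\le k$, for all large $n$ and all $k\le K$,
$$f\in\mathcal M_k,\quad L_n(f)\ge-n^{1/4}\quad\Longrightarrow\quad\|f-\rho\|_1\le n^{-1/3}.\tag{B.3}$$
By Lemma 3.4, such an $f$ has $k\ge k_0$ and $s\le k-k_0$. Returning to (B.2), almost surely for all large $n$,
$$\Lambda_n(k)\le\begin{cases}-n^{1/4}&\text{if }k<k_0,\\ (k-k_0)(J/p)\ln n+Ck\ln\ln n&\text{if }k_0\le k\le K,\\ k(J/p)\ln n+Ck\ln\ln n&\text{for every }k.\end{cases}\tag{B.4}$$

For the lower bound, take $r:=(n/\ln^2n)^{1/p}$. The number of sample points in the shell is binomial with mean at least $c\ln^2n$. By Chernoff's bound and Borel–Cantelli, it almost surely exceeds $(k-k_0)j$ for all large $n$. Lemma 3.5, with $f=\rho$ and $s=k-k_0$, gives
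$$\Lambda_n(k)\ge(k-k_0)(J/p)\ln n-O(\ln\ln n).\qquad∎$$

## C Deferred Material from Section 4

Throughout this section, $b:=\ln(2\Gamma/\lambda)\ge2$ and $A:=18b/\lambda$. The first lemma is the pointwise domination property of $U$.

**Lemma C.1.** Let $z\in[\lambda,\Gamma]$, let $Y$ be a symmetric integrable random variable, and set $U:=A\,\mathbb EH(Y)$. Then
$$\mathbb E\ln\big(\max\{z+Y,\lambda/2\}+U\big)\ge\ln z.$$

*Proof.* The claim is immediate if $U\ge z$, so assume $U<z$. Let $\psi(y):=\ln(\max\{z+y,\lambda/2\}/z)$.

If $|y|\le z/2$, then Lemma A.1(b) gives
$$\psi(y)+\psi(-y)=\ln\Big(1-\frac{y^2}{z^2}\Big)\ge-\frac{2y^2}{z^2}\ge-\frac{5H(y)}{\lambda z}.$$
If $|y|>z/2$, then $\psi(y)+\psi(-y)\ge-b$, while $H(y)\ge z^2/(8+2z)\ge\lambda z/9$.

In both cases $\psi(y)+\psi(-y)\ge-9bH(y)/(\lambda z)$. By symmetry, $\mathbb E\psi(Y)\ge-U/(4z)$.

Adding $U$ inside the logarithm never decreases it. On the event $Y\le0$, which has probability at least $1/2$, the increase is at least $\ln(1+U/z)\ge U/(2z)$. The expected increase is thus at least $U/(4z)$. ∎

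*Proof of Proposition 4.1.* Let $\mathcal U:=\{(1-\lambda)(g-1):g\in\mathcal G\}$. For $u=(1-\lambda)(g-1)$,
$$\lambda\le1+u\le\Gamma,\qquad\ln(1+u)\ge(1-\lambda)\ln g,\qquad\Phi(u)\ge\frac{\Phi(g-1)}4\ge\frac{m(\mathbb E|g(X)-1|)^2}{16}.\tag{C.1}$$
The last inequality uses Lemma A.1(b), Cauchy–Schwarz, and $\mathbb E|g(X)-1|\le2$.

Let $V$ be the span of $\mathcal U$. It has dimension at most $N$, and its elements are bounded with mean zero. After discarding one null set, any element of $V$ which vanishes almost surely vanishes everywhere. If $V=\{0\}$, there is nothing to prove.

**The perturbation and its dominating function.** On $V$, the function $\Phi$ is even, smooth, and convex, and it grows linearly at infinity. Let $\xi$ be a random element of $V$ with density proportional to $e^{-\Phi}$. Convexity and integration by parts give
$$\mathbb E_\xi\Phi(\xi)\le\mathbb E_\xi\langle\xi,\nabla\Phi(\xi)\rangle=\dim V\le N.$$
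Define
$$\epsilon:=\frac q{AN}\le1,\qquad U(x):=A\,\mathbb E_\xi H(\epsilon\xi(x)).$$
By Lemma A.1(a), $m\,\mathbb EU(X)\le A\epsilon N=q$.

**Test functions.** For $u'\in\mathcal U$ and $\zeta\in V$, define
$$G=G_{u',\zeta}:=\max\{1+u'+\zeta,\lambda/2\}+U.$$
The clamp is active only where $\zeta<-\lambda/2$, and there $|\zeta|\le5H(\zeta)/\lambda$. Consequently,
$$G-1-u'\le\zeta+5H(\zeta)/\lambda+U,\qquad|G-1-u'|\le|\zeta|+U.$$
Since $u'$ and $\zeta$ have mean zero, these bounds and Lemma A.1(a,b) give
$$m\,\mathbb E(G(X)-1)\le5\Phi(\zeta)/\lambda+q,\qquad\Phi(G-1)\ge\Phi(u')/2-2\Phi(\zeta)-2q.$$
By Lemma A.1(d),
$$m\big(\mathbb EG(X)^{1-\lambda}-1\big)\le6\Phi(\zeta)/\lambda+2q-\lambda\Phi(u')/8.$$
Hence, for $n\in[m,2m]$,
$$n\ln\mathbb EG(X)^{1-\lambda}\le12\Phi(\zeta)/\lambda+4q-\lambda\Phi(u')/8.\tag{C.2}$$

**A single martingale.** For each integer $l\ge1$, let $\mathcal N_l$ be a maximal subset of $\{u\in\mathcal U:\Phi(u)\le2^lq\}$ whose distinct elements satisfy $\Phi(u-u')>\epsilon^2q$. Lemma A.2 gives
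$$\ln|\mathcal N_l|\le4q\ln(100\Delta2^l/\epsilon^2).$$
Omitting any empty nets, define
$$Z_n(u',\zeta):=\prod_{i=1}^n\frac{G_{u',\zeta}(X_i)^{1-\lambda}}{\mathbb EG_{u',\zeta}(X)^{1-\lambda}},\qquad W_n:=\sum_{l\ge1}\frac1{2^l|\mathcal N_l|}\sum_{u'\in\mathcal N_l}\mathbb E_\xi Z_n(u',\epsilon\xi).$$
The sequence $W_n$ is a nonnegative martingale with mean at most one. By Ville's maximal inequality, $\sup_nW_n\le1/\delta$ with probability at least $1-\delta$. The rest of the argument is deterministic on this event.

**Change of measure.** Fix $u\in\mathcal U$ and $n\in[m,2m]$. Take the least $l\ge1$ with $\Phi(u)\le2^lq$, so that $2^l\le2+2\Phi(u)/q$. Choose $u'\in\mathcal N_l$ for which $v:=u-u'$ has $\Phi(v)\le\epsilon^2q$. Translating $\xi$ by $v/\epsilon$ and applying Jensen's inequality,
$$\ln\mathbb E_\xi Z_n(u',\epsilon\xi)\ge\mathbb E_\xi\ln Z_n(u',v+\epsilon\xi)-\mathbb E_\xi\big[\Phi(\xi+v/\epsilon)-\Phi(\xi)\big].$$
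The terms on the right are bounded as follows.

- By the symmetry of $\xi$ and Lemma A.1(a,c), the last expectation is at most $2\Phi(v/\epsilon)\le2q$.
- By Lemma C.1, $\mathbb E_\xi\ln G_{u',v+\epsilon\xi}(X_i)\ge\ln(1+u(X_i))$ for each $i$.
- For the normalizing factor, use (C.2) with $\Phi(u')\ge\Phi(u)/2-q$ and
$$\mathbb E_\xi\Phi(v+\epsilon\xi)\le2\epsilon^2q+2\epsilon N\le4q/A\le\lambda q/9.$$

On the other hand, $\mathbb E_\xi Z_n(u',\epsilon\xi)\le2^l|\mathcal N_l|/\delta$. Together these give
$$(1-\lambda)\sum_{i=1}^n\ln(1+u(X_i))+\frac{\lambda\Phi(u)}{16}\le\ln\frac1\delta+9q+5q\ln\frac{100\Delta2^l}{\epsilon^2}.$$

Lastly, $\ln(2+2x)\le\ln(320/\lambda)+\lambda x/160$ for $x\ge0$, so
$$5q\ln2^l\le5q\ln(320/\lambda)+\lambda\Phi(u)/32.$$
Absorb the final term into the left side. The proposition now follows from (C.1) and the bound $1/\epsilon\le CN(\ln\Gamma)/(q\lambda^2)$. ∎

## D Deferred Material from Section 5

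*Proof of Theorem 5.2.* The estimate $\hat k_n$ maximizes $\Lambda_n(k)-ak\ln n$, and $\Lambda_n(k_0)\ge0$. By the first line of (B.4), almost surely $\hat k_n\ge k_0$ for all large $n$, whatever the value of $a$.

**Part 1.** Choose $a'\in(J/p,a)$, and then $K\ge k_0$ so that $a(k-k_0)>a'k$ for every $k>K$. Almost surely, for all large $n$, (B.4) gives
$$\Lambda_n(k)<a(k-k_0)\ln n\qquad\text{for all }k>k_0.$$
Here the second line of (B.4) handles $k\le K$, and the third handles all $k>K$ at once. Thus $\hat k_n=k_0$.

**Part 2.** Choose $f\in\mathcal M_{k_0}$ with $L_n(f)\ge\Lambda_n(k_0)-1$. By (B.3) and Lemma 3.4, almost surely for all large $n$, it satisfies $\|f-\rho\|_1\le n^{-1/3}$, and all its components lie in $\mathcal K$ with weights at least a fixed $\epsilon>0$.

Uniformly over $\mathcal K$, the density $\varphi_\theta(x)$ is within constant factors of $(1+\|x\|)^{-\nu-d}$. With $r_0:=n^{1/(3p)}$, each component of $f$ therefore satisfies
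$$cr_0^{-\nu}\le\int_{\|x\|>r_0}f\le Cr_0^{-p}+n^{-1/3}\le Cr_0^{-p}.$$
This forces $\nu\ge p-C/\ln n$. Consequently $f(x)\le C_0\|x\|^{-p-d}$ whenever $1\le\|x\|\le n^{2/p}$, for a deterministic constant $C_0$.

Take $r:=tn^{1/p}$ with $t\ge1$ constant. For large $n$, if the shell contains at least $j$ sample points, then Lemma 3.5 gives
$$\Lambda_n(k_0+1)-\Lambda_n(k_0)\ge\frac Jp\ln n+(J+jp)\ln t-C,$$
where $C$ does not depend on $t$. Fix $t$ with $(J+jp)\ln t>C$. On this event, $k_0+1$ has a strictly better score than $k_0$.

The number of points in the shell is binomial, with mean between two positive constants. It is therefore at least $j$ with probability bounded away from zero. Since $\Pr(\hat k_n<k_0)\to0$, the claim follows.

**Part 3.** Since $ap<J$, there is $\beta$ with
$$\frac{a+j}{J+jp}<\beta<\frac1p.$$
Take $r:=n^\beta$ and $s:=\lfloor cn^{1-\beta p}\rfloor$ with $c$ small. By Chernoff's bound and Borel–Cantelli, the shell almost surely contains at least $sj$ sample points for all large $n$. Lemma 3.5 with $f=\rho$ then gives
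$$\Lambda_n(k_0+s)-a(k_0+s)\ln n\ge s\Big(\big(\beta(J+jp)-j-a\big)\ln n-C\Big)-ak_0\ln n\ge cs\ln n.$$

By the third line of (B.4), the score of $\hat k_n$ is at most $C\hat k_n\ln n$. Hence $\hat k_n\ge cn^{1-\beta p}$ for all large $n$. Let $\beta$ decrease along a sequence to $(a+j)/(J+jp)$. Then $1-\beta p$ increases to $(J-ap)/(J+jp)$, which completes the proof. ∎
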